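# A superpolynomial lower bound for nonlinear operator equations that are monotone in a general norm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns derivative-free methods for equations in $\mathbb R^n$ whose operator is monotone (accretive) with respect to a norm that need not be Euclidean. In the Euclidean norm, a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ suffices to reach residual $\varepsilon$. We prove that no such bound holds for general norms when the norm is available only through its values. To reach residual $2^{-n}$, every randomized method needs $n^{\Omega(\log n/\log\log n)}$ evaluations in the worst case, counting those of the operator and of the norm together. This holds even for operators $I-T$, where $T$ is a contraction with factor $1-2^{-n}$. Hence fixed points of contractions in general norms cannot be approximated to high accuracy in oracle polynomial time.

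**Mathematics Subject Classification** 65H10 · 47H06 · 47H09 · 90C56 · 68Q17

## 1 Introduction

We study the cost of the following problem:

$$\text{find } w\in B \text{ with } \|\vartheta(w)\|\le\varepsilon, \tag{1}$$

where $\vartheta:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and has a zero in the closed convex set $B$. Only values of $\vartheta$ are available.

Abubakar, Muangchoo, Ibrahim, Abubakar and Rano [1] solve (1) by a Fletcher–Reeves type projection method. They assume that $\vartheta$ is monotone in the Euclidean inner product, and their convergence proof rests on the decrease of the Euclidean distance to a solution. An equation, however, does not come with a preferred norm. Operators arising in dynamic programming and in network dynamics are often monotone only in some other norm [8]. It is therefore natural to ask whether monotonicity in an arbitrary norm is enough for an efficient derivative-free method.

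At low accuracy it is. If $\vartheta=I-T$ and $T$ is nonexpansive in any norm, Halpern's iteration has residual $O(1/k)$ after $k$ steps [16]. At high accuracy, one asks for a cost polynomial in $n$ and $\log(1/\varepsilon)$, and there is a growing list of positive results. In the Euclidean norm, ellipsoid methods achieve this cost [2, 12]. Chen, Li and Yannakakis [5] obtained a polynomial number of evaluations for contractions in the maximum norm. Haslebacher, Lill, Schnider and Weber [10] extended this to every $\ell_p$ norm. Daskalakis, Farina and Zhang [6] obtained polynomial time for fixed even $p$. Further progress on running times is surveyed in [9].

The closest lower bound known to us is that of Diakonikolas, Guzmán and Martínez-Rubio [9]. It applies to $\ell_p$ norms and has order $n\log(1/\varepsilon)/\log n$. Stronger hardness results concern larger classes. Examples are the exponential bound for general Lipschitz maps [11] and the CLS-completeness of contractions in general metrics [7].

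Here we show that the positive results do not extend to all norms. We allow a method to evaluate both the operator and the norm, exactly and at arbitrary points. For all large $n$, we prove that $n^{\ln n/(25\ln\ln n)}$ such evaluations do not suffice for $\varepsilon=2^{-n}$ (Theorem 2.10). To our knowledge, this is the first lower bound for contractions in a norm that is superpolynomial in $n$ and $\log(1/\varepsilon)$.

The proof borrows two general ideas. Random directions are revealed one at a time, as in [4, 15]. Finished subtasks are erased so that their storage can be reused, in the spirit of Bennett [3]. The new part is a construction in which the erasing is done by a contraction, and in which values of the norm do not disclose the directions.

Section 2 gives the construction and proves the lower bound. Section 3 draws consequences for derivative-free methods, and Sect. 4 concludes.

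**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Also, $x_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{1,x_+\}$.

## 2 Construction and complexity analysis

Let $N$ be a norm on $\mathbb R^n$. Following Kato [13], we call $\vartheta$ *monotone in $N$*, or accretive, if

$$N\big(w-w'+t(\vartheta(w)-\vartheta(w'))\big)\ge N(w-w')\quad\text{for all } w,w'\in\mathbb R^n,\ t\ge0. \tag{2}$$

For the Euclidean norm, this is the definition used in [1]. If $T$ is nonexpansive in $N$, the triangle inequality shows that $I-T$ is monotone and $2$-Lipschitz in $N$.

A *method* chooses query points adaptively, possibly at random, and then outputs a point. A query at $w\in\mathbb R^n$ returns both $\vartheta(w)$ and $N(w)$. Computation between queries is unrestricted.

We now build the hard instances.

**Parameters.** Let $k$ be a large integer and put

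$$C=k^5,\quad m=C^k,\quad \alpha=\frac1{1000k},\quad A=10\alpha,\quad K=m^2,\quad \mu=\frac1{12K},\quad \beta=\frac{\mu}{20},$$

$$\lambda_d=\frac{\beta^{d-1}}{m^d},\qquad \gamma=\frac{\alpha^{km}\lambda_k}{2},\qquad \delta=\frac1{e^{K/4}-1}.$$

Then $\ln(1/\gamma)=O(km\ln k)$. Hence, for large $k$,

$$K\ge 3/\alpha,\qquad k\delta\le\gamma/2. \tag{3}$$

Consider the complete ordered $m$-ary tree of depth $k$ with root $o$. When an internal node $\nu$ is under discussion, its children are called $1,\dots,m$, and $\lambda$ means $\lambda_d$, where $d$ is their depth. Set $b_o=1$ and

$$a_j=b_\nu-(m-j+1)\lambda,\qquad b_j=a_j+\alpha\lambda.$$

The intervals $[a_j,a_j+\lambda]$ tile $[b_\nu-m\lambda,b_\nu]$. This set is $[0,1]$ for the root and lies in $[a_\nu,b_\nu]$ otherwise.

**Spaces.** For a leaf, let $U_\nu=\{0\}$. For an internal node, an element of $U_\nu$ is a pair $u=(v,z)$. Here $v$ consists of $m$ blocks $v_j=(v_{j1},\dots,v_{j5})$ of vectors in $\mathbb R^C$, called *tags*. The second component $z$ is a linear map from $\mathbb R^C$ to the common space $U_1=\dots=U_m$. Thus
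$$\dim U_o=5m(C+\dots+C^k)\le10m^2 .$$

With $X$ a standard Gaussian vector in $\mathbb R^C$, define a reference norm recursively by

$$\|v_j\|_\circ=\sum_{q=1}^5\|v_{jq}\|,\qquad \|z\|_\circ=\big(\mathbb E\|zX\|_\circ^2\big)^{1/2},\qquad \|u\|_\circ=\sum_j\|v_j\|_\circ+\|z\|_\circ .$$

For $p\in U_1$, $e\in\mathbb R^C$ and an orthogonal projection $Q$, we have

$$\|pe^T\|_\circ=\|p\|_\circ\|e\|,\qquad \|zQ\|_\circ\le\|z\|_\circ,\qquad \|ze\|_\circ\le\|z\|_\circ\|e\|. \tag{4}$$

The second relation is Jensen's inequality, conditional on $QX$, and the third follows from the first two. Induction and the Cauchy–Schwarz inequality give

$$\|u\|\le\|u\|_\circ\le\sqrt{5mk}\,\|u\|. \tag{5}$$

**Keys.** Each node $j\ne o$ has two *keys* $e_j,e_j'$. All keys are independent and uniform on the unit sphere of $\mathbb R^C$. The tags $v_{j1},v_{j2}$ have key $e_j$, and $v_{j3},v_{j4},v_{j5}$ have key $e_j'$. For a tag $v$ with key $e$, put $\hat v=e^Tv$, $v^\perp=v-\hat ve$, and

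$$\ell(v)=\hat v-\|v^\perp\|,\qquad \rho(v)=|\hat v|+\|v^\perp\|,\qquad \pi(v)=2\max\{c^Tv:\|c\|\le1,\ |c^Te|\le\alpha\}.$$

Both $\rho$ and $\pi$ are norms bounded by $2\|\cdot\|$, with $\rho(e)=1$ and $\pi(e)=2\alpha$. The function $\ell$ is $1$-Lipschitz in $\rho$. Moreover,

$$|\hat v|\le\alpha\|v\|\quad\Longrightarrow\quad \ell(v)\le0\ \text{ and }\ \rho(v)\le\pi(v)=2\|v\|. \tag{6}$$

For siblings $i\neq j$, let $Q_i$ and $Q_{ij}$ be the orthogonal projections onto $e_i^\perp$ and $\{e_i,e_j\}^\perp$. Put

$$R_i=\|zQ_i\|_\circ,\qquad R_{ij}=\|zQ_{ij}\|_\circ,\qquad e_{ij}=\frac{e_i-(e_i^Te_j)e_j}{1-(e_i^Te_j)^2}.$$

Then $e_i^Te_{ij}=1$, $e_j^Te_{ij}=0$ and $R_{ij}\le R_i$.

**Writing.** We next turn a vector $y$, with one real coordinate per node, into a point of $U_o$. Let $\Theta(x)=0$ for $x\le1/4$, let $\Theta(x)=1$ for $x\ge1/2$, and in between let

$$\Theta(x)=\frac{1-e^{-K(x-1/4)}}{1-e^{-K/4}} .$$

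Wherever the derivative exists,

$$0\le\Theta'\le K(1-\Theta+\delta). \tag{7}$$

For $0\le x\le s\le1$, put $\kappa=(1-\Theta(s-x))\operatorname{clip}(3x/\alpha-2)$ and

$$\phi_1=s,\quad \phi_2=\frac{s+\max\{x,\min\{s,\alpha\}\}}2,\quad \phi_3=(x-\alpha s)_+,\quad \phi_4=(x-\alpha)_+,\quad \phi_5=\mu\kappa .$$

These functions satisfy

$$x\le\alpha s\quad\Longrightarrow\quad\phi_3=\phi_4=\phi_5=0. \tag{8}$$

For $\phi_5$, observe that $x\le\alpha s$ and $s-x<1/2$ imply $x\le2\alpha/3$.

For an internal node $\nu$, define

$$t_\nu=\max\Big\{t_{\mathrm{parent}(\nu)},\ \max_j\min\{y_j,a_j\}\Big\},$$
$$x_j=\operatorname{clip}\frac{t_\nu-a_j}{\lambda},\qquad s_j=\operatorname{clip}\frac{\max\{t_\nu,y_j\}-a_j}{\lambda},$$

where $t_{\mathrm{parent}(o)}$ means $y_o$. Let $\Lambda_\nu=0$ at leaves. At an internal node, let $\Lambda_\nu(y)=(v,z)$, where

$$v_{jq}=\lambda\,\phi_q(x_j,s_j)\cdot(\text{key of }v_{jq}),\qquad z=\sum_j\Theta(s_j-x_j)\,\Lambda_j(y)\,e_j^T. \tag{9}$$

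If $t_\nu\ge b_\nu$, then all $x_j=s_j=1$, so $\Lambda_\nu(y)$ is a fixed vector $g_\nu$ whose $z$ component is zero. Denote its blocks by $v_j^*$, and put $g_\nu=0$ at leaves. For a child $j$, we have $\|g_j\|_\circ\le5\beta\lambda$. Hence $\tilde g_j=g_j/(\mu\lambda)$ satisfies $\|\tilde g_j\|_\circ\le1/4$.

**Reading.** For a leaf, let $P_\nu\equiv b_\nu$. For an internal node, $u=(v,z)\in U_\nu$ and $p\in U_j$, define

$$\begin{aligned}
S_j(p)=\min\Big\{&a_j+\alpha\ell(v_{j1})+\ell(v_{j3})_+,\\
&\max\big\{P_j(p),\ P_j(p+\hat v_{j5}\tilde g_j)+\ell(v_{j4})-\|v_{j5}^\perp\|\big\}\Big\}.
\end{aligned}\tag{10}$$

With $\Delta_i=\sum_{l<i}\|v_l-v_l^*\|_\circ$, and for $i<j$, put

$$\begin{aligned}
D_i&=S_i(ze_i)+\sum_{l>i}\ell(v_{l2})_+-A\Delta_i-AR_i,\\
E_{ij}&=S_i(ze_{ij})+\sum_{i<l<j}\ell(v_{l2})_++\ell(v_{j1})-A\Delta_i-4AR_{ij}.
\end{aligned}\tag{11}$$

Finally, let

$$P_\nu(u)=\min_i\max\{a_i,D_i\},\qquad \Psi_1(u)=a_1+\ell(v_{11}),\qquad \Psi_j(u)=\min_{i<j}E_{ij}\quad(j\ge2). \tag{12}$$

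**The norm.** The norm is assembled from Lipschitz bounds for (10)–(12). Let $N_\nu=0$ at leaves. At an internal node, let $\bar S_j(p)$ be the largest of the four numbers

$$\begin{aligned}
\sigma_1&=|\alpha\hat v_{j1}+\hat v_{j3}|+\alpha\|v_{j1}^\perp\|+\|v_{j3}^\perp\|, &\qquad \sigma_2&=\alpha\rho(v_{j1})+\pi(v_{j3}),\\
\sigma_3&=N_j(p+\hat v_{j5}\tilde g_j)+\rho(v_{j4})+\|v_{j5}^\perp\|, & \sigma_4&=N_j(p)+\pi(v_{j4})+\pi(v_{j5}).
\end{aligned}$$

Put $\pi_l=\sum_q\pi(v_{lq})$ and $G_l=\max\{\rho(v_{l2}),\pi_l\}$, and define

$$\begin{aligned}
\bar D_i&=\bar S_i(ze_i)+\sum_{l>i}G_l+A\sum_{l<i}\|v_l\|_\circ+5AR_i,\\
\bar E_{ij}&=\bar S_i(ze_{ij})+\sum_{i<l<j}G_l+\rho(v_{j1})+A\sum_{l<i}\|v_l\|_\circ+4AR_{ij},
\end{aligned}$$

$$N_\nu(u)=\max\Big\{\rho(v_{11}),\ \max_i\bar D_i,\ \max_{i<j}\bar E_{ij},\ \sum_l\pi_l+6A\|u\|_\circ\Big\}. \tag{13}$$

**Remark 2.1** A node represents a task, and its children represent subtasks. The number $x_j$ measures progress on task $j$. Its subtasks are recorded in $z$ only while $s_j$ is well ahead of $x_j$. When the task is finished, the fifth tag replaces this record, so $m$ tasks can share $C$ copies of the smaller space. The second tag leaves enough room in the Lipschitz estimate to absorb the interference that this sharing causes.

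The hard operator is evaluated as follows.

---

**Algorithm 1: Evaluation of $\vartheta$**

**Input.** A point $w\in U_o$.

**Step 1.** Set $u_o=w$. Going down the tree, if $u_\nu=(v,z)$, set $u_j=ze_j$ for each child $j$.

**Step 2.** Set $y_o=(1-\gamma)P_o(u_o)+\gamma$. For the $j$th child of $\nu$, at depth $d$, set

$$y_j=(1-\gamma)\max\{\Psi_j(u_\nu),P_\nu(u_\nu)\}+\tau_j,\qquad \tau_j=\gamma\,\alpha^{\,j-1-dm}. \tag{14}$$

**Step 3.** Put $T(w)=\Lambda_o(y)$ and return $\vartheta(w)=w-T(w)$.

---

Three conditions are used. The first describes the problem class. The other two are events that will hold with high probability.

**Condition 2.2** The set $B$ is the Euclidean ball of radius $6$ about the origin of $\mathbb R^n$. The norm $N$ satisfies $n^{-1}\|w\|\le N(w)\le n\|w\|$. Moreover, $\vartheta=I-T$, where $T:\mathbb R^n\to B$ is a contraction in $N$ with factor $1-2^{-n}$.

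**Condition 2.3** Distinct siblings satisfy $|e_i^Te_j|\le\alpha$.

Under Condition 2.3, direct computation gives, for distinct siblings $i,j,l$,

$$e_{ij}-e_i\perp e_i,\qquad \|e_{ij}-e_i\|\le2\alpha,\qquad |e_l^Te_{ij}|\le2\alpha. \tag{15}$$

For $1\le r\le m^k$, the *$r$th path* joins the root to the $r$th leaf from the left. Let $\mathcal K_r$ consist of the keys $e_j$ of the nodes on this path and both keys of every node to its left. Then $\mathcal K_{r+1}$ contains $\mathcal K_r$ and both keys of the $r$th leaf.

**Condition 2.4** (for a point $w$ and an index $r$) Let $\nu$ be any internal node on the $r$th path, let $i$ be its child on the path, and let $u_\nu=(v,z)$ be given by Step 1. Every tag $v_{jq}$ whose key is outside $\mathcal K_r$ satisfies $|\hat v_{jq}|\le\alpha\|v_{jq}\|$. In addition,

$$\|ze_j\|_\circ\le\alpha\|z\|_\circ,\qquad \|zQ_le_j\|_\circ\le\alpha R_l\qquad(l\le i<j).$$

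**Lemma 2.5** *Let Condition 2.3 hold and let $\nu$ be an internal node.*

*(a) $N_\nu$ is a norm, and $6A\|u\|_\circ\le N_\nu(u)\le3\|u\|_\circ$.*

*(b) $P_\nu$ and all $\Psi_j$ are $1$-Lipschitz in $N_\nu$, and $N_j(ze_j)\le N_\nu(u)$.*

*(c) If $v_j=v_j^*$, then $S_j(0)=a_j+\lambda$. Also, $P_\nu(g_\nu)=b_\nu$.*

*Proof* We use induction on the height $h$ of $\nu$.

(a) Every term of (13) is a seminorm, and the last one gives the lower bound. We prove the upper bound with the constant $2+6Ah\le3$. By induction, $N_j(\tilde g_j)\le1$. Therefore,

$$\sigma_1\le\alpha\rho(v_{j1})+\rho(v_{j3}),\qquad \sigma_3\le N_j(p)+\rho(v_{j4})+\rho(v_{j5}). \tag{16}$$

It follows that

$$\bar S_j(p)\le N_j(p)+2\|v_j\|_\circ,\qquad \pi_j\le G_j\le2\|v_j\|_\circ. \tag{17}$$

By (4), (15) and (17), each term of (13) is at most
$$(2+6A)\sum_j\|v_j\|_\circ+\big(2+6A(h-1)+5A\big)\|z\|_\circ .$$

(b) The first argument of the minimum in (10) is the maximum of two functions. Their increments between two points are bounded by $\sigma_1$ and $\sigma_2$, evaluated at the difference of the points. By induction, $\sigma_3$ and $\sigma_4$ do the same for the second argument. Hence $\bar S_j$, $\bar D_i$ and $\bar E_{ij}$ bound the increments of $S_j$, $D_i$ and $E_{ij}$. Maxima and minima preserve Lipschitz constants. Finally, $N_j(ze_j)\le\bar S_j(ze_j)\le\bar D_j$.

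(c) If $v_j=v_j^*$ and $p=0$, the first argument in (10) equals $a_j+\lambda$. The second is at least $P_j(g_j)+(1-\alpha)\lambda=a_j+\lambda$. At $u=g_\nu$, we thus have $D_i=a_i+(m-i+1)\lambda=b_\nu$ for every $i$. $\square$

**Lemma 2.6** *Let Condition 2.3 hold. For an internal node $\nu$ of height $h$, we have $\|\Lambda_\nu(y)\|_\circ\le6m\lambda$ and*

$$\|\Lambda_\nu(y)-\Lambda_\nu(y')\|_\circ\le7h\|y-y'\|_\infty,\qquad N_\nu\big(\Lambda_\nu(y)-\Lambda_\nu(y')\big)\le(1+h\delta)\|y-y'\|_\infty .$$

*Proof* We use induction on $h$, noting that $\Lambda_j=0$ at leaves. If $s_j>0$, then $t_\nu\ge a_j$, so $x_l=s_l=1$ for all $l<j$. Hence at most one child has $(x_j,s_j)\notin\{(0,0),(1,1)\}$, and only that child contributes to $z$. This gives $\|\Lambda_\nu\|_\circ\le5m\lambda+6\beta\lambda\le6m\lambda$.

Let $y$ move along a segment with unit speed in $\|\cdot\|_\infty$. The segment splits into finitely many pieces on which every maximum, minimum and case distinction defining $\Lambda_\nu$ is resolved in the same way. It suffices to bound the derivative, denoted by a dot, on each piece. On a piece, at most one child $i$ has a nonconstant contribution. Write $x=x_i$, $s=s_i$, $\Theta=\Theta(s-x)$ and

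$$\xi=\lambda\dot x,\qquad \zeta=\lambda\dot s,\qquad p=\Theta\Lambda_i,\qquad \omega=1-\Theta+\delta .$$

Then $|\xi|,|\zeta|\le1$ and $\omega\le2$. The vector $\dot\Lambda_\nu$ has $z=\dot p\,e_i^T$. Its tags vanish outside block $i$, where they are $\lambda\dot\phi_q$ times their keys.

By (7) and (3), $\lambda|\dot\Theta|\le K\omega|\zeta-\xi|$ and $\lambda|\dot\kappa|\le3K\omega$. Since $\|\Lambda_i\|_\circ\le6\beta\lambda$, we obtain

$$\lambda|\dot\phi_5|\le\frac\omega4,\qquad \sum_q\lambda|\dot\phi_q|\le6,\qquad \|\dot\Theta\Lambda_i\|_\circ\le\frac{\omega|\zeta-\xi|}{40}\le\frac\omega{20}. \tag{18}$$

Thus $\|\dot\Lambda_\nu\|_\circ\le6+7(h-1)+1=7h$. In particular,

$$6A\|\dot p\|_\circ\le6A\|\dot\Lambda_\nu\|_\circ\le\tfrac12,\qquad \pi_i\le12\alpha\le\tfrac12. \tag{19}$$

We now evaluate the terms of (13) at $\dot\Lambda_\nu$. The first is at most $|\zeta|\le1$, and the last is at most $1$ by (19). The others fall into four cases.

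*Case 1: $\bar D_i$ and $\bar E_{ij}$.* These equal $\bar S_i(\dot p)$, because $ze_i=ze_{ij}=\dot p$ and $R_i=R_{ij}=0$. Since $\alpha\phi_1+\phi_3=\max\{\alpha s,x\}$, we have $\sigma_1\le1$. Also, $\sigma_2\le5\alpha$.

If $x\le\alpha$, then $\dot\phi_4=0$. By (16), (18) and induction,

$$\max\{\sigma_3,\sigma_4\}\le\Theta\big(1+(h-1)\delta\big)+\frac{3\omega}{20}+\frac\omega4\le1+h\delta .$$

If $x>\alpha$, then $t_\nu>b_i$, so $\Lambda_i=g_i$, and $\kappa=1-\Theta$. Hence
$$\dot p+\lambda\dot\phi_5\,\tilde g_i=(\dot\Theta+\dot\kappa)g_i=0 .$$
Therefore $\sigma_3=|\xi|\le1$ and $\sigma_4\le3\omega/20+3\alpha\le1$.

*Case 2: $\bar E_{li}$ with $l<i$.* Here $ze_{li}=0$ and $R_{li}=0$, so $\bar E_{li}=|\zeta|\le1$.

*Case 3: $\bar D_l$ and $\bar E_{lj}$ with $l>i$.* By Condition 2.3, (15) and (17), the summand $\bar S_l$ is at most $6\alpha\|\dot p\|_\circ\le A\|\dot p\|_\circ$. The whole term is therefore at most $6A\|\dot\Lambda_\nu\|_\circ\le1/2$.

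*Case 4: $\bar D_l$ and $\bar E_{lj}$ with $l<i$ and $j\ne i$.* The same estimate of $\bar S_l$ bounds these terms by $G_i+6A\|\dot p\|_\circ$. In view of (19), it remains to show that

$$\lambda|\dot\phi_2|+6A\|\dot p\|_\circ\le1. \tag{20}$$

If $s-x\le1/4$, then $\dot p=0$ and (20) is clear. Otherwise $s>\alpha$. If in addition $x\le\alpha$, then $\lambda\dot\phi_2=\zeta/2$, and (19) applies. If $x>\alpha$, then $\Lambda_i$ is constant. By (18), the left side of (20) is then at most
$$\tfrac12|\zeta+\xi|+\tfrac12|\zeta-\xi|\le1 .\qquad\square$$

**Lemma 2.7** *Under Condition 2.3, the map $T$ is a contraction in $N_o$ with factor $1-\gamma/2$. Its fixed point is $g_o$, and $\|T(w)\|\le6$ for all $w$.*

*Proof* By Lemma 2.5(b), the map $w\mapsto y$ is $(1-\gamma)$-Lipschitz from $N_o$ to $\|\cdot\|_\infty$. By Lemma 2.6 and (3), $T$ has Lipschitz constant at most $(1-\gamma)(1+k\delta)\le1-\gamma/2$. At $w=g_o$, Lemma 2.5(c) gives $y_o=1$, so $T(g_o)=g_o$. The last claim follows from Lemma 2.6 and (5). $\square$

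The next two lemmas show that a query advances by at most one leaf.

**Lemma 2.8** *Let $r<m^k$. There is a map $T^r$, computed from the keys in $\mathcal K_{r+1}$ alone, such that $T(w)=T^r(w)$ whenever Condition 2.3 holds and Condition 2.4 holds for $w$ and $r$. In that case, the tag $v_{m4}$ of $T(w)$ is zero.*

*Proof* Call a quantity *known* if it is given by a formula in $w$ and $\mathcal K_r$. Let $\nu$ be an internal node on the $r$th path and $i$ its child on the path. Write $u_\nu=(v,z)$, $P_\nu=P_\nu(u_\nu)$, $P_i=P_i(u_i)$ and $\Psi_j=\Psi_j(u_\nu)$.

We first examine the reading. By (6), $\ell(v_{i3})$, $\ell(v_{i4})$ and $\ell(v_{l2})$ for $l>i$ are nonpositive. Also,
$$P_i(u_i+\hat v_{i5}\tilde g_i)-\|v_{i5}^\perp\|\le P_i+|\hat v_{i5}|-\|v_{i5}^\perp\|\le P_i .$$
Consequently,

$$D_i=\min\{a_i+\alpha\ell(v_{i1}),\,P_i\}-A(\Delta_i+R_i). \tag{21}$$

Since $P_i\ge a_i$, this gives $P_\nu\le P_i$. Following the path down, we obtain $0\le P_\nu\le P_i\le b_*$, where $*$ denotes the $r$th leaf. In particular, $\max\{a_i,D_i\}<a_j$ for $j>i$, so

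$$P_\nu=\min_{l\le i}\max\{a_l,D_l\}. \tag{22}$$

The quantities $D_l$ with $l<i$ are known. By (21), (22) and induction from the leaf upward, $P_\nu$ is known. So are $\Psi_1,\dots,\Psi_i$, whose definitions use only keys in $\mathcal K_r$.

Let $l\le i<j$. The difference $Q_l-Q_{lj}$ is the projection onto the line through $Q_le_j$. Hence (4) and Conditions 2.3 and 2.4 give $R_{lj}\ge(1-2\alpha)R_l\ge R_l/2$. By (15) and Lemma 2.5,
$$S_l(ze_{lj})\le S_l(ze_l)+6\alpha R_l .$$
Since $\ell(v_{j1})\le0$, it follows from (11) that $E_{lj}\le D_l$. With (22), this gives $\Psi_j\le P_\nu$, and so

$$y_j=(1-\gamma)P_\nu+\tau_j\qquad(j>i). \tag{23}$$

Thus $y_o$ and the coordinates $y_j$ of all children of $\nu$ are known. So are all coordinates in the subtrees to the left of the path.

Next, form $u'$ from $u_\nu$ by replacing $v_l$ with $v_l^*$ for $l<i$, and $z$ with $ze_ie_i^T$. Then $\|u_\nu-u'\|_\circ=\Delta_i+R_i$. By Lemma 2.5(c), $\Psi_i(u')=a_i+\ell(v_{i1})$. Therefore,
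$$\Psi_i\ge a_i+\ell(v_{i1})-3(\Delta_i+R_i).$$
As $3\alpha\le A$, (21) yields $D_i-a_i\le\alpha(\Psi_i-a_i)$. Treating $P_\nu>a_i$ and $P_\nu\le a_i$ separately, we conclude that

$$P_\nu-a_i\le\alpha\big(\max\{\Psi_i,P_\nu\}-a_i\big). \tag{24}$$

We turn to the writing, and claim that

$$t_\nu\le\max\{a_i,\ (1-\gamma)P_\nu+\alpha\tau_i\}. \tag{25}$$

The children $j\le i$ contribute at most $a_i$ to $t_\nu$. For $j>i$, use (23) and $\tau_j\le\alpha\tau_i$. At the root, $y_o$ satisfies the bound because $\gamma\le\alpha\tau_i$. Elsewhere, $t_{\mathrm{parent}(\nu)}$ satisfies it by induction, because $a$, $P$ and $\tau$ do not decrease down the path.

Every $\tau_j$ is at most $\lambda_k/2$. By (23) and (25), $t_\nu$ and all $y_j$ with $j>i$ are therefore less than $a_*+\lambda_k$. Hence $x_j=s_j=0$ for $j>i$, and these children contribute nothing to (9).

Suppose that $i$ is not a leaf. Then $t_\nu<a_*+\lambda_k\le b_i$, so $x_i\le\alpha$. If $t_\nu>a_i$, then (25), (24), (14) and $a_i\ge0$ give
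$$t_\nu-a_i\le(1-\gamma)P_\nu-a_i+\alpha\tau_i\le\alpha(y_i-a_i).$$
Thus $x_i\le\alpha s_i$, which also holds when $t_\nu\le a_i$. By (8), the three tags with key $e_i'$ vanish.

So the only key outside $\mathcal K_r$ that can occur in $\Lambda_o(y)$ is $e_*'$, which belongs to $\mathcal K_{r+1}$. Deleting from Algorithm 1 the terms just shown to be inactive defines $T^r$. Since $k\ge2$, the last child of the root has $x_m\le\alpha$, and so its fourth tag is zero. $\square$

**Lemma 2.9** *There is a function $N^r$, computed from the keys in $\mathcal K_r$ alone, such that $N_o(w)=N^r(w)$ whenever Condition 2.3 holds and Condition 2.4 holds for $w$ and $r$.*

*Proof* Keep the notation of the previous proof. We show that $N_\nu(u_\nu)$ is known, by induction from the leaf upward.

By (6), $\pi$ equals twice the Euclidean norm on each tag whose key is outside $\mathcal K_r$. Hence all $\pi_l$ and $G_l$ are known, and $G_l=\pi_l=2\|v_l\|_\circ$ for $l>i$. In $\bar S_i(ze_i)$, (6) and (16) give $\sigma_1\le\sigma_2$ and $\sigma_3\le\sigma_4$. So $\bar S_i(ze_i)$ is known by induction. It follows that the first and last terms of (13) are known, as are $\bar D_l$ for $l\le i$ and $\bar E_{lj}$ for $j\le i$.

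The remaining terms can be deleted. If $l\le i<j$, then
$$\bar S_l(ze_{lj})\le\bar S_l(ze_l)+6\alpha R_l,\qquad \rho(v_{j1})\le G_j,\qquad R_{lj}\le R_l,$$
so $\bar E_{lj}\le\bar D_l$. If $l>i$, then Condition 2.4 and (15) bound $\|ze_l\|_\circ$ and $\|ze_{lj}\|_\circ$ by $3\alpha\|z\|_\circ$. By (17), both $\bar D_l$ and $\bar E_{lj}$ are then at most
$$\sum_{l'>i}\pi_{l'}+A\sum_{l'}\|v_{l'}\|_\circ+(9\alpha+5A)\|z\|_\circ,$$
which does not exceed the last term of (13). $\square$

**Theorem 2.10** *Let $n$ be sufficiently large, and consider any randomized method that makes at most*

$$n^{\ln n/(25\ln\ln n)}$$

*queries. There is a pair $(\vartheta,N)$ satisfying Condition 2.2 such that, with probability at least $0.99$, the output $w$ of the method satisfies*

$$\|\vartheta(w)\|>2^{-n}\qquad\text{and}\qquad\|w-\tilde w\|>n^{-2},$$

*where $\tilde w$ is the unique zero of $\vartheta$.*

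*Proof* Let $k$ be the largest integer with $10k^{10k}\le n$. Then $\dim U_o\le n$ and

$$k=(1+o(1))\frac{\ln n}{10\ln\ln n},\qquad m=n^{1/2+o(1)},\qquad \ln(1/\gamma)\le n^{1/2+o(1)}. \tag{26}$$

Write $\mathbb R^n=U_o\times\mathbb R^{n-\dim U_o}$, and set $T(u,w')=(T(u),0)$ and $N(u,w')=N_o(u)+\|w'\|$. The extra coordinates carry no information about the keys. Under Condition 2.3, Lemmas 2.5 and 2.7 and (5) show that Condition 2.2 holds, with $\tilde w=(g_o,0)$.

Count the output as one more query. By (26), $\ln(m^k)=(1+o(1))(\ln n)^2/(20\ln\ln n)$, so there are fewer than $m^k$ queries in all.

We use Lévy's inequality [14]: a $1$-Lipschitz function on the unit sphere of $\mathbb R^C$ exceeds its median by more than $t$ with probability at most $e^{-(C-2)t^2/2}$. Let $z$ be a fixed linear map on $\mathbb R^C$ and let $e$ be uniform on the sphere. The function $\|ze\|_\circ$ has mean square $\|z\|_\circ^2/C$, and it is $\|z\|_\circ$-Lipschitz by (4). Its median is at most $\alpha\|z\|_\circ/2$ for large $k$. Hence

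$$\Pr\big(\|ze\|_\circ>\alpha\|z\|_\circ\big)\le e^{-C\alpha^2/10}=e^{-k^3/10^7}. \tag{27}$$

The same bound holds for the event $|e^Tv|>\alpha\|v\|$, for a fixed $v\in\mathbb R^C$.

Fix the random choices of the method. Consider an auxiliary run in which the $r$th query is answered using $T^r$ and $N^r$. In this run, the $r$th query depends only on $\mathcal K_r$. Given those keys, all other keys are independent and uniform. Condition 2.4 for this query and the index $r$ consists of at most $7km^2$ inequalities covered by (27). Condition 2.3 consists of at most $m^{k+1}$ such inequalities. The probability that any of them fails is at most

$$\big(7km^{k+2}+m^{k+1}\big)e^{-k^3/10^7}=\exp\big(O(k^2\ln k)-k^3/10^7\big)\le0.01$$

for large $k$.

If none fails, Lemmas 2.8 and 2.9 show, query by query, that the true run coincides with the auxiliary run. For the output $w$, the tag $v_{m4}$ of $T(w)$ is then zero, while that of $\tilde w$ has length $(1-\alpha)/m$. By Lemmas 2.5(a) and 2.7,

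$$N(w-\tilde w)\ge N(T(w)-\tilde w)\ge\frac{4A}{m},\qquad N(\vartheta(w))\ge\frac\gamma2N(w-\tilde w)\ge\frac{2A\gamma}{m}.$$

Dividing by $n$ and using (26) gives both asserted inequalities.

Thus, over the keys and the choices of the method, Condition 2.3 and both inequalities hold together with probability at least $0.99$. By averaging, some fixed choice of keys satisfying Condition 2.3 has the required property. $\square$

## 3 Consequences for monotone operator equations

The theorem answers the question of Sect. 1 in the negative.

**Corollary 3.1** *Consider problem (1) with $B$ the Euclidean ball of radius $6$ about the origin. Suppose that $\vartheta$ has a zero in $B$ and is monotone and $2$-Lipschitz in a norm $N$ with $n^{-1}\|\cdot\|\le N\le n\|\cdot\|$. No randomized method solves all such problems with probability $2/3$ using a number of evaluations of $\vartheta$ and $N$ that is polynomial in $n$ and $\log(1/\varepsilon)$. This remains true if the method is given, in full, a norm that agrees with $N$ up to a factor $\ln n$.*

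*Proof* Condition 2.2 implies (2) and the Lipschitz bound. Apply Theorem 2.10 with $\varepsilon=2^{-n}$. For the last claim, the norm $\|u\|_\circ+\|w'\|$ does not depend on the keys, so it may be given to the method. By Lemma 2.5(a), a fixed multiple of it agrees with $N$ up to the factor $3/(6A)=50k$, which is at most $\ln n$ for large $n$. $\square$

The bound does not restrict search directions or storage. It applies to conjugate gradient projection methods such as that of [1], to quasi-Newton and finite-difference Newton methods, and to cutting-plane methods. It also shows that a polynomial-time method for a particular norm must use more than the norm axioms and the values of the norm.

**Remark 3.2** The theorem counts evaluations of the norm. It gives no lower bound on operator evaluations when the whole norm is known for free, which is the setting of [5, 10]. High accuracy is also essential, since Halpern's iteration has polynomial cost under Condition 2.2 when $1/\varepsilon$ is polynomial in $n$. The constants are not optimized, and the dimensions involved are too large for numerical illustration.

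## 4 Conclusion

We constructed contractions, together with their norms, whose fixed points cannot be approximated to residual $2^{-n}$ with fewer than $n^{\Omega(\log n/\log\log n)}$ evaluations of the map and the norm. Monotonicity in a general norm is therefore not enough for a derivative-free method of polynomial cost at high accuracy. The construction multiplies the dimension by $C$ at each level, which is why the bound is quasi-polynomial. We leave open whether the true complexity is quasi-polynomial or larger.

## References

1. Abubakar, A.B.; Muangchoo, K.; Ibrahim, A.H.; Abubakar, J.; Rano, S.A.: FR-type algorithm for finding approximate solutions to nonlinear monotone operator equations. *Arab. J. Math.* **10**, 261–270 (2021)
2. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
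3. Bennett, C.H.: Time/space trade-offs for reversible computation. *SIAM J. Comput.* **18**(4), 766–776 (1989)
4. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A.: Lower bounds for finding stationary points I. *Math. Program.* **184**, 71–120 (2020)
5. Chen, X.; Li, Y.; Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. *J. ACM* **72**(4), 25:1–25:20 (2025)
6. Daskalakis, C.; Farina, G.; Zhang, B.H.: Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863
7. Daskalakis, C.; Tzamos, C.; Zampetakis, M.: A converse to Banach's fixed point theorem and its CLS-completeness. In: *Proc. 50th ACM Symposium on Theory of Computing* (2018)
8. Davydov, A.; Jafarpour, S.; Proskurnikov, A.V.; Bullo, F.: Non-Euclidean monotone operator theory and applications. arXiv:2303.11273
9. Diakonikolas, J.; Guzmán, C.; Martínez-Rubio, D.: Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196
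10. Haslebacher, S.; Lill, J.; Schnider, P.; Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. In: *Proc. 66th IEEE Symposium on Foundations of Computer Science* (2025)
11. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5**(4), 379–416 (1989)
12. Huang, Z.; Khachiyan, L.; Sikorski, K.: Approximating fixed points of weakly contracting mappings. *J. Complexity* **15**(2), 200–213 (1999)
13. Kato, T.: Nonlinear semigroups and evolution equations. *J. Math. Soc. Japan* **19**, 508–520 (1967)
14. Ledoux, M.: *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence (2001)
15. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10**(4), 451–463 (1994)
16. Sabach, S.; Shtern, S.: A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27**(2), 640–660 (2017)
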